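# The Memory–Communication Trade-off in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most decentralized bilevel methods avoid Hessians and Jacobians because learning nodes cannot afford to store them. We determine what this restriction costs in communication. Let the upper and lower variables have dimensions $d_x\le d_y$, and let each node have $S$ bits of memory. Under the standard assumptions, and for $\mathrm{polylog}(1/\epsilon)\le d_x\le\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$, finding an $\epsilon$-stationary point on a fixed network takes

$$\tilde\Theta\Big(\epsilon^{-2}\Big[d_x+d_y\big(2^{-S/(d_xd_y)}+\sqrt{d_x\epsilon}\big)\Big]\Big)$$

bits. Communication thus falls exponentially in the number of bits available per entry of the Jacobian of the lower-level solution, until it reaches a floor. We also determine the trade-off for every higher order of lower-level smoothness, where the optimal exponent of $1/\epsilon$ falls continuously from $2$ towards $1$ as memory grows. A fully first-order method attains these bounds with $\tilde O(\epsilon^{-2})$ gradient calls. The lower bounds allow arbitrary randomized protocols, arbitrary compression, and superpolynomially many calls to derivative oracles of every order.

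## 1 Introduction

In bilevel optimization, one problem is constrained by the solution of another. Hyperparameter tuning is the standard example: the lower level trains a model and the upper level minimizes its validation loss. When the data are spread over $m$ nodes of a network, the task is

$$\min_{x\in\mathbb R^{d_x}}\psi(x):=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1m\sum_{i=1}^m g_i(x,y).\tag{1}$$

Wen et al. (2024) study (1) for nodes with limited resources. Their method, C²DFB, uses only gradients and stores a constant number of vectors. It compresses inner-loop messages against stored *reference points*, and its stated guarantee is $\tilde O(\epsilon^{-4})$ gradient calls and rounds. With accurate averaging, the method of Chen, Ma and Zhang (2023) needs $\tilde O(\epsilon^{-2})$ of each, and hence $\tilde O(d_y\epsilon^{-2})$ bits.

These methods aim to be light in computation, storage and communication at once. We ask whether that is possible, and find that storage and communication conflict. A node whose memory is too small for the Jacobian $Dy^*(x)$ must receive $\tilde\Omega(d_y\epsilon^{-2})$ bits, however the messages are compressed. A node with more memory can keep a polynomial in $x$ as its reference point, and then needs polynomially fewer bits.

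The paper makes three contributions.

- **A lower bound for every memory size (Theorem 2).** It holds even if only one node is short of memory, so pooling storage across the network does not avoid it.
- **A matching fully first-order method (Theorem 1).** Hessian and higher-order oracles therefore save at most logarithmic factors in communication.
- **A memory hierarchy (Corollaries 1 and 2).** For a sufficiently smooth lower level, the complexity drops each time the memory passes the size $d_x^jd_y/j!$ of the $j$-th derivative of $y^*$. We identify the exponent throughout each transition.

To our knowledge, these are the first memory–communication trade-offs for bilevel optimization.

Section 2 discusses earlier work and Section 3 gives background. Section 4 describes the model and the algorithm, and Section 5 states the results. All proofs are in the supplementary material.

## 2 Related work

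### 2.1 Bilevel problem optimization

Ghadimi and Wang (2018) analyzed hypergradient methods for strongly convex lower levels. Kwon et al. (2023) removed second derivatives through a penalty. Chen, Ma and Zhang (2023) showed that this approach needs only $\tilde O(\epsilon^{-2})$ gradients.

Our algorithm draws on three existing ideas:

- Local models of $y^*(x)$ appear in self-tuning networks (MacKay et al. 2019).
- Refreshing an expensive derivative only occasionally is the principle of lazy Hessians (Doikov, Chayti and Jaggi 2023).
- Estimators whose error is a product of two errors appear in adjoint error correction (Pierce and Giles 2000) and in doubly robust hypergradient estimation (El Khoury et al. 2026).

### 2.2 Decentralized bilevel optimization

Tarzanagh et al. (2022) and Chen et al. (2023) estimate distributed hypergradients with Hessian-vector products. He et al. (2024) add compression. Fully first-order methods include those of Wen et al. (2024), Ma et al. (2026) and Zhang et al. (2026). These works give upper bounds and do not vary the memory budget.

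### 2.3 Lower bounds

Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) proved bit lower bounds for distributed single-level optimization without memory limits. Trade-offs between memory and oracle calls are known for centralized convex problems (Marsden et al. 2022; Yu and Blanchard 2026). We use the memory model of Woodworth and Srebro (2019). Forcing a machine to reread a random table larger than its memory is the idea behind the memory-bound functions of Dwork, Goldberg and Naor (2003).

Carmon et al. (2020) proved the $\epsilon^{-2}$ query bound for stationary points by hiding a chain of random directions in high dimension. That exponent is now known in constant dimension (Ou and Paudice 2027; arXiv:2612.39689). We need a low-dimensional chain in which progress also requires knowledge of $y^*(x)$, and we construct one directly.

## 3 Preliminary

### 3.1 Fully first-order bilevel optimization

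A point $x$ is *$\epsilon$-stationary* if $\|\nabla\psi(x)\|\le\epsilon$. Let $f,g$ be the averages of the $f_i,g_i$, and define

$$v^*(x)=\big([\nabla^2_{yy}g]^{-1}\nabla_yf\big)(x,y^*(x)),\qquad y^*_\lambda(x)=\arg\min_y\{f(x,y)+\lambda g(x,y)\}.$$

Penalty methods rest on the relation $\lambda(y^*-y^*_\lambda)=v^*+O(1/\lambda)$, which yields $v^*$ from gradients alone.

### 3.2 Compression by rounding

*Rounding at scale $\xi$* moves each coordinate of a vector in $\mathbb R^d$ to a neighboring multiple of $\xi/\sqrt d$, independently and without bias. For a vector of norm at most $\rho$, the result can be stored in

$$d\,\big(\log(1+\rho/\xi)+O(1)\big)\ \text{ bits}.\tag{2}$$

Indeed, each grid cell has diameter $\xi$ and volume $(\xi/\sqrt d)^d$, while a ball of radius $\rho+2\xi$ has volume $(O(\rho+\xi)/\sqrt d)^d$.

## 4 Decentralized Bilevel Optimization with Bounded Memory

### 4.1 Parameter notations

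Logarithms are to base 2. Vectors carry the Euclidean norm, and the $i$-th derivative $D^i$ carries the operator norm. The network and the parameters $p,\ell,\mu,\Delta$ below are fixed. Constants may depend on them, but not on $d_x,d_y,S$ or $\epsilon$. We take $\epsilon$ below a sufficiently small constant. A tilde hides powers of $\log(1/\epsilon)$ only.

### 4.2 System modeling

**Assumption 1.** The network is a connected undirected graph on $m\ge2$ nodes.

**Assumption 2.** For an integer $p\ge1$ and constants $\mu,\Delta>0$ and $\ell\ge3\mu$:

1. Each $\nabla f_i$ is $\ell$-Lipschitz, and $\|\nabla_yf_i\|\le\ell$.
2. Each $g_i$ is $\mu$-strongly convex in $y$, and its derivatives of orders $1,\dots,p+1$ are $\ell$-Lipschitz.
3. $\|\nabla f_i(0,0)\|,\|\nabla g_i(0,0)\|\le\ell$, and $\psi(0)-\inf\psi\le\Delta$.

*Remark.* The case $p=1$ is the standard class. Wen et al. also assume that $\nabla^2f_i$ is $\rho_f$-Lipschitz, although $\rho_f$ enters neither their condition number nor their bound. Our hard instances have a finite $\rho_f$, which grows as $\epsilon\to0$.

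**Definition 1.** A node with *memory $S$* has at most $2^S$ states, a fixed initial state, and free access to a shared random string. In each step its state and the string determine one action:

- query its own functions at a point $(x,y)$;
- send a bit to a specified neighbor;
- read the next bit from a specified neighbor; or
- halt, possibly with an output.

The next state is any measurable function of the current state, the random string, and the reply or bit received.

A protocol *solves* (1) if, on every instance satisfying Assumption 2, a designated node outputs an $\epsilon$-stationary point with probability at least $2/3$. Its cost is the worst-case number of bits sent.

We work in the range

$$\log^5\tfrac1\epsilon\le d_x\le\min\Big\{d_y,\ \epsilon^{-\frac{2}{p(p+1)}}\log^{-24}\tfrac1\epsilon\Big\},\qquad S\ge C\,d_y\log\tfrac1\epsilon,\tag{3}$$

where $C$ is a large constant. The last condition lets a node hold a constant number of models. Define

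$$\beta_j=\frac{j!\,S}{d_x^j\,d_y}\quad(1\le j\le p),\qquad\beta_{p+1}=0,\qquad r_*=\min_{1\le j\le p+1}\frac{(\epsilon\,2^{\beta_j})^{1/j}}{d_x^{(j-1)/2}}.\tag{4}$$

Here $\beta_j$ is essentially the number of bits available per distinct entry of $D^jy^*$. The quantity $r_*$ will be the distance that $x$ can travel per inner solve. Condition (3) gives $d_x^{p(p+1)/2}\le1/\epsilon$ and

$$r_*\ge\epsilon,\qquad d_x^p\,r_*\le\log^{-12}\tfrac1\epsilon.\tag{5}$$

### 4.3 Algorithm design

Every node keeps the same polynomial reference point $P=P_0+\dots+P_j$, which predicts $y^*(x)$. Each $P_i$ is homogeneous of degree $i$ about its own center. Each additional degree costs about $d_x$ times as much to refresh, so it is refreshed $d_x$ times less often. Only $P_j$ is stored at low precision.

For a small constant $c_0$, set

$$\eta=c_0^2\epsilon,\quad\lambda=\frac1{c_0\epsilon},\quad K_i=\Big\lfloor\frac{r_*}\epsilon\Big\rfloor d_x^i,\quad r_i=\eta K_i,\quad\Pi_i=r_0r_1\cdots r_{i-1}.$$

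Let $j$ be the largest index in $\{0,\dots,p\}$ with $\Pi_j>c_0\epsilon$, where $\Pi_0=1$. Put $\xi=c_0\epsilon/\Pi_j<1$.

Below, *accurately* means with error $\epsilon^{C'}$ for a large enough constant $C'$. Averages are summed along a spanning tree and broadcast back, so all nodes hold identical copies.

**Algorithm 1: Descent with polynomial reference points.** Start at $x^0=0$. For $t=0,\dots,\lceil4\Delta/(\eta\epsilon)\rceil$:

1. For $i=j,\dots,0$, run $\mathrm{IN}(i,x^t)$ if $K_i$ divides $t$.
2. With $\hat y=P(x^t)$ and $\hat J=DP(x^t)$, each node $a$ computes
$$(G_a^x,G_a^y)=\nabla f_a(x^t,\hat y)+\lambda\big[\nabla g_a(x^t,\hat y-\hat v/\lambda)-\nabla g_a(x^t,\hat y)\big],\qquad u_a=G^x_a+\hat J^\top G^y_a.$$
3. Accurately compute the average $u$ of the vectors $u_a\in\mathbb R^{d_x}$.
4. If $\|u\|\le3\epsilon/4$, output $x^t$. Otherwise set $x^{t+1}=x^t-\eta u/\|u\|$, rounding the step accurately towards zero.

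**Algorithm 2: Inner loop $\mathrm{IN}(i,x)$.**

1. Discard $P_i$.
2. For each multi-index $\alpha$ of order $i$, in turn:
   - Compute $\partial^\alpha y^*(x)$ accurately as a finite difference of lower-level solutions. Find each solution by distributed gradient descent.
   - Subtract $\partial^\alpha(P_{i+1}+\dots+P_j)(x)$ and call the result $C_\alpha$.
   - If $i=j\ge1$, round $C_\alpha$ at scale $\xi$ with fresh shared coins. Otherwise store it accurately.
3. Set $P_i(\cdot)=\sum_\alpha C_\alpha(\cdot-x)^\alpha/\alpha!$.
4. If $i=0$, also compute $\hat v\approx v^*(x)$ accurately from the relation in Section 3.1.

## 5 Convergence analysis

### 5.1 Convergence results

The first lemma shows that the errors in $\hat J$ and $\hat v$ matter only through their product.

**Lemma 1.** If $\|\hat J\|,\|\hat v\|=O(1)$, then at $x=x^t$,

$$\Big\|\frac1m\sum_au_a-\nabla\psi\Big\|=O\Big(\|\hat y-y^*\|+\|\hat J-Dy^*\|\,\|\hat v-v^*\|+\frac1\lambda\Big).$$

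The second lemma bounds the errors left by the inner loop.

**Lemma 2.** With probability $1-o(1)$, at every iteration $\|\hat J\|,\|\hat v\|=O(1)$ and

$$\|\hat y-y^*\|+\|\hat J-Dy^*\|\,\|\hat v-v^*\|=O(c_0\epsilon),$$

with constants independent of $c_0$.

**Theorem 1.** Under Assumptions 1 and 2 and condition (3), Algorithm 1 solves (1) with memory $S$. Each node makes $O(\epsilon^{-2}\log\frac1\epsilon)$ gradient calls, and each link carries

$$O\Big(\frac{d_x}{\epsilon^2}\log\frac1\epsilon+\frac{d_y}{\epsilon\,r_*}\log^2\frac1\epsilon\Big)\ \text{ bits}.$$

### 5.2 Lower bound

**Theorem 2.** Assume (3), and consider any protocol that solves (1) on a network satisfying Assumption 1. Suppose that some node has memory $S$ and makes at most $Q=2^{d_x/\log^3(1/\epsilon)}$ oracle calls. Then, in the worst case, this node reads

$$\tilde\Omega\Big(\frac{d_x}{\epsilon^2}+\frac{d_y}{\epsilon\,r_*}\Big)\ \text{ bits}.$$

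This holds even if the oracles return derivatives of all orders, and all other nodes have unlimited memory and oracle calls.

The proof hides the stationary points at the end of a path of length $\tilde\Theta(1/\epsilon)$. Gates are placed along the path at average spacing $\tilde\Theta(r_*)$. To pass a gate, the restricted node must query its loss near the lower-level solution at that point.

The path repeatedly tours a set of points at which $y^*$ takes independent random values. Together these values exceed the node's memory, so it must receive information about them again on every tour.

### 5.3 The trade-off

Algorithm 1 makes fewer than $Q$ oracle calls. Among protocols with memory $S$ and at most $Q$ calls per node, the optimal cost is therefore

$$\boxed{\ \tilde\Theta\Big(\frac{d_x}{\epsilon^2}+\frac{d_y}{\epsilon}\max_{1\le j\le p+1}\frac{d_x^{(j-1)/2}}{(\epsilon\,2^{\beta_j})^{1/j}}\Big).\ }$$

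Both corollaries follow by substitution.

**Corollary 1 (standard assumptions).** For $p=1$ the optimal cost is

$$\tilde\Theta\Big(\epsilon^{-2}\big[d_x+d_y\big(2^{-S/(d_xd_y)}+\sqrt{d_x\epsilon}\big)\big]\Big).$$

In particular it is $\tilde\Theta(d_y\epsilon^{-2})$ whenever $S=O(d_xd_y)$. This covers every method that stores a constant number of vectors at logarithmic precision, whatever its compressor.

**Corollary 2 (memory hierarchy).** Let $d_x$ be polylogarithmic in $1/\epsilon$, and let $d_y\ge1/\epsilon$. Fix $1\le j\le p$ and $0<\alpha\le\frac1{j+1}$. With memory $S=\alpha\frac{d_x^jd_y}{j!}\log\frac1\epsilon$, the optimal cost is

$$\tilde\Theta\big(d_y\,\epsilon^{-1-(1-\alpha)/j}\big).$$

Table 1 lists the ends of these transitions.

| Memory $S$ | Smoothness | Optimal bits, up to logarithms |
|---|---|---|
| $O(d_xd_y)$ | any $p$ | $d_y\,\epsilon^{-2}$ |
| $\frac12d_xd_y\log\frac1\epsilon$ | $p\ge1$ | $d_y\,\epsilon^{-3/2}$ |
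| $\frac16d_x^2d_y\log\frac1\epsilon$ | $p\ge2$ | $d_y\,\epsilon^{-4/3}$ |
| $\frac1{(j+1)!}d_x^jd_y\log\frac1\epsilon$ | $p\ge j$ | $d_y\,\epsilon^{-1-1/(j+1)}$ |

*Table 1: The hierarchy in the setting of Corollary 2. Memory beyond the row $j=p$ saves at most logarithmic factors.*

## 6 Conclusion

In the range (3), memory determines the communication cost of decentralized bilevel optimization, and gradients suffice to attain that cost. Jacobian-free methods can be optimal for their memory size, but with few upper-level variables they lose a polynomial factor to methods that store more.

The results are asymptotic, and we have not optimized the logarithms. We do not determine the dependence on the condition number or the network size. The trade-off also remains open for unlimited oracle calls and for upper-level losses with uniformly bounded higher derivatives.

## References

- Alistarh, D.; Korhonen, J. H. 2020. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
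- Carmon, Y.; Duchi, J.; Hinder, O.; Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chen, L.; Ma, Y.; Zhang, J. 2023. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.
- Chen, X.; Huang, M.; Ma, S.; Balasubramanian, K. 2023. Decentralized stochastic bilevel optimization with improved per-iteration complexity. *ICML*.
- Doikov, N.; Chayti, E. M.; Jaggi, M. 2023. Second-order optimization with lazy Hessians. *ICML*.
- Dwork, C.; Goldberg, A.; Naor, M. 2003. On memory-bound functions for fighting spam. *CRYPTO*.
- El Khoury, F.; Zenati, H.; Kallus, N.; Arbel, M.; Bibaut, A. 2026. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341.
- Ghadimi, S.; Wang, M. 2018. Approximation methods for bilevel programming. arXiv:1802.02246.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* 2026. arXiv:2612.39689.
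- He, Y.; Hu, J.; Huang, X.; Lu, S.; Wang, B.; Yuan, K. 2024. Distributed bilevel optimization with communication compression. arXiv:2405.18858.
- Kwon, J.; Kwon, D.; Wright, S.; Nowak, R. 2023. A fully first-order method for stochastic bilevel optimization. *ICML*.
- Ma, Y.; Wang, X.; Yao, W.; Zhang, J. 2026. FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs. arXiv:2605.06328.
- MacKay, M.; Vicol, P.; Lorraine, J.; Duvenaud, D.; Grosse, R. 2019. Self-tuning networks. *ICLR*.
- Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G. 2022. Efficient convex optimization requires superlinear memory. *COLT*.
- Ou, W.; Paudice, A. 2027. Finding stationary points in fixed dimension. arXiv:2612.42959.
- Pierce, N.; Giles, M. 2000. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*.
- Tarzanagh, D. A.; Li, M.; Thrampoulidis, C.; Oymak, S. 2022. FedNest. *ICML*.
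- Tsitsiklis, J.; Luo, Z.-Q. 1987. Communication complexity of convex optimization. *Journal of Complexity*.
- Wen, M.; Liu, C.; Abdelmoniem, A. M.; Zhou, Y.; Xu, Y. 2024. A communication and computation efficient fully first-order method for decentralized bilevel optimization. arXiv:2410.14115.
- Woodworth, B.; Srebro, N. 2019. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*.
- Yu, J.; Blanchard, M. 2026. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
- Zhang, Y.; Dhaipule, R.; Tan, C. C.; Ling, H.; Gao, H. 2026. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.

# Supplementary Material

Appendix A proves the upper bound and Appendix B proves the lower bound. Symbols introduced within an appendix are local to it.

## A Proofs for the algorithm

### A.1 Propositions

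**Proposition 1.** The maps $Dy^*,\dots,D^py^*$ and $v^*$ are $O(1)$-bounded and $O(1)$-Lipschitz, and $\nabla\psi$ is $O(1)$-Lipschitz. For $\lambda\ge2\ell/\mu$, we have $\lambda(y^*-y_\lambda^*)=v^*+O(1/\lambda)$.

*Proof.* Differentiate $\nabla_yg(x,y^*(x))=0$ a total of $i\le p$ times. This expresses $D^iy^*$ as $[\nabla^2_{yy}g]^{-1}$ applied to a fixed polynomial in $D^2g,\dots,D^{i+1}g$ and $Dy^*,\dots,D^{i-1}y^*$. By induction, every factor is bounded and Lipschitz. The claims about $v^*$ and $\nabla\psi=\nabla_xf+(Dy^*)^\top\nabla_yf$ follow.

The equation $\nabla_yf+\lambda\nabla_yg=0$ at $y^*_\lambda$ gives $\|y^*_\lambda-y^*\|\le\ell/(\lambda\mu)$. Expanding the same equation about $y^*$ gives the last claim. ∎

**Proposition 2.** Let $1\le j\le p$ and $d_x\le d_y$. Let $E_\alpha\in\mathbb R^{d_y}$, for $|\alpha|=j$, be independent. Suppose that for every unit vector $u$, each $\langle u,E_\alpha\rangle$ is centered and sub-Gaussian with variance proxy $O(\xi^2/d_y)$. Then $M(x)=\sum_\alpha E_\alpha x^\alpha$ satisfies $\|D^jM\|=O(\xi)$ with probability at least $1-e^{-d_y}$.

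*Proof.* For unit vectors $u,h_1,\dots,h_j$, write
$$\langle u,D^jM[h_1,\dots,h_j]\rangle=\sum_\alpha\kappa_\alpha\langle u,E_\alpha\rangle.$$
Each $\kappa_\alpha$ is a sum of $j!$ entries of $h_1\otimes\dots\otimes h_j$, and different $\alpha$ use different entries. Hence $\sum\kappa_\alpha^2\le(j!)^2$. The sum therefore exceeds $C\xi$ in absolute value with probability $e^{-\Omega(C^2d_y)}$.

Take $\frac1{2j+2}$-nets of the $j+1$ unit spheres. They give $e^{O(d_y)}$ tuples, and the operator norm is at most twice the maximum over these tuples. A union bound with a large constant $C$ finishes the proof. ∎

### A.2 Lemma for the outer loop

*Proof of Lemma 1.* Let $\mathcal L(x,y)=f(x,y)-\langle\hat v,\nabla_yg(x,y)\rangle$. Since $\nabla^2g$ is Lipschitz, $\nabla\mathcal L$ is $O(1)$-Lipschitz, and the average of the $(G_a^x,G^y_a)$ equals $\nabla\mathcal L(x,\hat y)+O(1/\lambda)$.

For every $x$ we have $\mathcal L(x,y^*(x))=\psi(x)$. At $(x,y^*(x))$, therefore,
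$$\nabla\psi=\nabla_x\mathcal L+(Dy^*)^\top\nabla_y\mathcal L,\qquad\nabla_y\mathcal L=\nabla^2_{yy}g\,(v^*-\hat v).$$
Replacing $Dy^*$ by $\hat J$ changes the first expression by $O(\|\hat J-Dy^*\|\|\hat v-v^*\|)$. Replacing $y^*$ by $\hat y$ then changes it by $O(\|\hat y-y^*\|)$. ∎

### A.3 Lemma for the inner loop

Since $r_0\le c_0^2r_*$, equations (4) and (5) give

$$r_p\le1,\qquad\Pi_i\le c_0^2\,\epsilon\,2^{\beta_i}\quad(1\le i\le p+1).\tag{6}$$

In particular $\Pi_{j+1}\le c_0\epsilon$. This follows from the maximality of $j$ if $j<p$, and from $\beta_{p+1}=0$ if $j=p$.

*Proof of Lemma 2.* The iterate travels at most $r_i$ between refreshes of level $i$. Hence $\|\hat v-v^*\|=O(r_0)$.

If $j=0$, then $\hat J=0$ and $\|\hat y-y^*\|=O(r_0)$. The claim follows from $r_0=\Pi_1\le c_0\epsilon$.

Let $j\ge1$. Let $\mathcal E_i$ be the supremum of $\|D^i(y^*-P)\|$ over all segments $[x^t,x^{t+1}]$, using on each segment the polynomial in force at iteration $t$. There are $O(\epsilon^{-2})$ refreshes and $d_y\ge\log^5\frac1\epsilon$. By Proposition 2, with probability $1-o(1)$ every rounding of $P_j$ has error $O(\xi)$ in operator norm. Since $D^jy^*$ is Lipschitz, $\mathcal E_j=O(\xi+r_j)$.

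For $i<j$, the derivative $D^iP$ involves only $P_i,\dots,P_j$. These do not change between refreshes of level $i$, and just after such a refresh $\|D^i(y^*-P)\|\le\epsilon^2$. Integrating along the path gives $\mathcal E_i\le\epsilon^2+r_i\mathcal E_{i+1}$. Thus $\mathcal E_1=O(1)$, and
$$\mathcal E_0+r_0\mathcal E_1=O(\Pi_j\xi+\Pi_{j+1}+\epsilon^2)=O(c_0\epsilon).\qquad∎$$

### A.4 Proof of Theorem 1

**Correctness.** For small $c_0$, Lemmas 1 and 2 give $\|u-\nabla\psi(x^t)\|\le\epsilon/4$ at every iteration. Any output is therefore $\epsilon$-stationary. An iteration without output satisfies
$$\psi(x^{t+1})\le\psi(x^t)-\eta\epsilon/2+O(\eta^2)\le\psi(x^t)-\eta\epsilon/4.$$
So an output is produced within the allotted $O(\epsilon^{-2})$ iterations.

**Precision.** We have $\|x^t\|=O(1/\epsilon)$, and $P$ has $O(1/\epsilon)$ coefficient vectors. All vectors in the algorithm thus have norm $\epsilon^{-O(1)}$. By (2), storing one accurately takes $O(\log\frac1\epsilon)$ bits per coordinate.

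An $i$-fold forward difference with step $h$ is an average of $\partial^\alpha y^*$ over points within distance $ih$. Its error is $O(h)$ if the solutions used have error $h^{i+1}$. We take $h$, and the inverse of the penalty used for $\hat v$, to be large powers of $\epsilon$.

Each inner problem is strongly convex with bounded condition number, so gradient descent contracts even with accurately rounded messages. One solve takes $O(\log\frac1\epsilon)$ gradient calls per node and $O(d_y\log^2\frac1\epsilon)$ bits per link.

**Communication.** Level $i$ is refreshed $O(1+\epsilon^{-2}/K_i)$ times, with $O(d_x^i)$ solves each time. Since $d_x^p\le1/r_*$, there are $O(1/(\epsilon r_*))$ solves in total. Step 3 adds $O(d_x\log\frac1\epsilon)$ bits per iteration. This gives the stated communication, and $r_*\ge\epsilon$ gives the stated number of gradient calls.

**Memory.** If $j=0$, a node holds $O(1)$ accurate vectors, which fit by (3).

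If $j\ge1$, then $P_j$ has $(1+O(1/d_x))\,d_x^j/j!$ coefficient vectors of norm $O(1)$. By (2), each takes $d_y(\log\frac1\xi+O(1))$ bits. Everything else takes $O(d_x^{j-1}d_y\log\frac1\epsilon)$ bits. Since $d_x\ge\log^5\frac1\epsilon$ and $\xi\ge c_0\epsilon$, the total is at most
$$\frac{d_x^jd_y}{j!}\Big(\log\frac1\xi+C_1\Big),$$
with $C_1$ independent of $c_0$. By (6), $1/\xi\le c_02^{\beta_j}$. For $c_0\le2^{-C_1}$, the total is at most $S$. ∎

## B Proofs for the lower bound

Call the restricted node 1, and let node 2 be any other node. Put

$$L=\lceil2\log\tfrac1\epsilon\rceil,\quad T=\lfloor\epsilon^{-2}L^{-19}\rfloor,\quad\delta=\epsilon L^{11},\quad d_0=\Big\lfloor\frac{d_x}{7L^2}\Big\rfloor,\quad n=d_x-6(L+1)d_0-1.$$

Then $T\le2^L$ and $n\ge(1-1/L)d_x$. Write $x=\delta\,(t,w,z)$. Here $t\in\mathbb R$ is a *clock*, $w$ consists of $6(L+1)$ *registers* in $\mathbb R^{d_0}$, and $z\in\mathbb R^n$. In Sections B.1 and B.2, $y$ is also measured in units of $\delta$.

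Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$R(s)=\int_{-\infty}^s\varsigma,\qquad B(s)=R(s+5)-R(s-4),\qquad\chi(v)=\varsigma(2-\|v\|).$$
Then $0\le B\le9$, $0\le B'\le1$, and $B'=1$ on $[-4,4]$. The derivatives of $\chi$ have dimension-free bounds.

### B.1 The hard upper-level function

**Keys.** A *key* is a pair $I=(h,b)$, where $h\in\{1,2,4,\dots,2^L\}$ and the *birth time* $b=b(I)$ is a positive multiple of $h$. It uses the register $w_I$ labeled by $(h,\ b/h\bmod6)$. Each key has an independent uniform unit vector $u_I\in\mathbb R^{d_0}$. Define

$$\begin{aligned}\Lambda_I(t)&=R(t-b)-2R(t-b-h)+R(t-b-2h),\\ o_I(t)&=\varsigma(t-b+1)-\varsigma(t-b-2h-1),\\ a_I&=L^2\Lambda_I+3o_I,\\ c_I&=2\langle u_I,w_I\rangle-\|w_I\|.\end{aligned}$$

The key is *active* if $t\in[b,b+2h+1]$, and *present* if $t\in[b-1,b+2h+2]$. The function $\Lambda_I$ is nonnegative and vanishes unless $I$ is active. The function $o_I$ equals $1$ when $I$ is active and vanishes unless $I$ is present. Since $2h+3<6h$, each register has at most one present key.

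For an integer $\tau\ge1$, we have

$$\sum_{b(I)\ge\tau}\Lambda_I'(t)\ \ge\ \varsigma(t-\tau)-\varsigma(t-T).\tag{7}$$

To see this, let $b_h$ be the least multiple of $h$ that is at least $\tau$. The terms with a given $h$ telescope to $\varsigma(t-b_h)-\varsigma(t-b_h-h)$. This is at least $\varsigma(t-b_h)-\varsigma(t-b_{2h})$, because $b_{2h}\le b_h+h$. Now sum over $h$, using $b_1=\tau$ and $b_{2^{L+1}}\ge T$.

**Gates.** Certain integers $k\in[2,T]$ are *gate times*, each with a *center* $q_k\in\mathbb R^{d_y}$. Put $\gamma_k(y)=\chi(y-q_k)$ at gate times, and $\gamma_k\equiv1$ otherwise. Define

$$\begin{aligned}s_k&=\sum_{b(I)=k}o_I\,\varsigma(c_I-2),\\ H_1&=1,\qquad H_k=\varsigma\Big(\gamma_k(y)s_{k-1}+\sum_{k'\ge k}s_{k'}\Big)\quad(k\ge2),\\ G&=\sum_Io_I\,H_{b(I)}\,B(\langle u_I,w_I\rangle),\\ V&=\sum_{\text{registers }w'}R(\|w'\|-3)+\sum_I\big[a_I-2R(c_I-1)+2R(c_I-1-a_I)\big],\\ F(t,w,y)&=L^2\big(R(t-T)-t/2\big)+V-L^{-4}G.\end{aligned}$$

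The first term of $F$ drives the clock forward. The term $V$ drives it back unless the registers are aligned with the active keys. The small term $G$ reveals the next keys to a query that is aligned with the current ones and passes the gate.

The function $F$ is smooth, because $\|w_I\|$ affects it only where $\|w_I\|\ge1$. Only $O(L)$ keys are present near any point, so

$$\|\nabla G\|=O(L^2),\qquad\|\nabla F\|=O(L^3),\qquad\|\nabla^2F\|=O(L^5).\tag{8}$$

Also $R(\|w'\|-3)\ge\|w'\|-4$ and $R(c_I-1)-R(c_I-1-a_I)\le\min\{a_I,\|w_I\|\}$. Hence $V\ge-24(L+1)$, and

$$F(0,0,y)=0,\qquad\inf F\ge-O(L^2T).\tag{9}$$

### B.2 Lemmas for the lower bound

Let $\pi:\mathbb R\to\mathbb R^n$ be a smooth path with $\pi(0)=0$ and $\|\pi'\|,\|\pi''\|=O(1)$. Let $\bar Y(t,z)\in\mathbb R^{d_y}$ be smooth and $1$-Lipschitz, with

$$\bar Y(t,\pi(t))=q_k\quad\text{for every gate time }k\text{ and all }t\in[k,k+1].\tag{10}$$

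The path, the map $\bar Y$ and the centers will be independent of the $u_I$. Set
$$\Psi(t,w,z)=F(t,w,\bar Y(t,z))+\sqrt{1+\|z-\pi(t)\|^2}.$$

**Lemma 3.** If $\|\nabla\Psi\|\le L^{-5}$ at a point, then the key $(1,T)$ is active there and $c_{(1,T)}>0$.

*Proof.* We use the derivatives in $z$, $w$ and $t$ in turn.

*The variable $z$.* Since $\|\nabla_yF\|=O(L^{-2})$, the bound on $\nabla_z\Psi$ forces $\|z-\pi(t)\|\le1$. By (10), $\gamma_k(\bar Y(t,z))=1$ whenever $t\in[k,k+1]$.

*The registers.* Let $I$ be active, so that $a_I\ge3$. Call $I$ *held* if $c_I>1+a_I$. Write $\hat w=w_I/\|w_I\|$, taking any unit vector if $w_I=0$. Then
$$\nabla_{w_I}\Psi=(\nu+\omega)\,\hat w-(2\omega+\theta)\,u_I,$$
where
$$\begin{aligned}\nu&=\varsigma(\|w_I\|-3),&\sigma&=\varsigma(c_I-1)-\varsigma(c_I-1-a_I),\\ \omega&=2\sigma+L^{-4}\,\partial G/\partial c_I,&\theta&=L^{-4}H_{b(I)}B'(\langle u_I,w_I\rangle).\end{aligned}$$
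All four numbers are nonnegative, and $0\le\partial G/\partial c_I=O(L)$. Comparing the norms of the two terms of the gradient gives

$$|\nu-\omega-\theta|\le L^{-5},\qquad(\nu+\omega)\|\hat w-u_I\|\le2L^{-5}.\tag{11}$$

We draw two conclusions.

(i) The derivative $\partial V/\partial a_I=1-2\varsigma(c_I-1-a_I)$ equals $1$ if $I$ is not held. If $I$ is held, then $\|w_I\|\ge c_I>4$, so $\nu=1$ and $\partial V/\partial a_I=2\sigma-1$. This is $O(L^{-3})$ by (11).

(ii) If $H_{b(I)}=1$, then $I$ is held. Indeed, either $\|w_I\|\ge4$ and $\nu=1$, or $\theta=L^{-4}$. In both cases $\nu\ge L^{-4}-L^{-5}$, using (11) in the second. Hence $\|w_I\|>3$, and (11) gives $\|\hat w-u_I\|\le1/2$. It follows that
$$c_I=\|w_I\|\big(1-\|\hat w-u_I\|^2\big)>2.$$
If $I$ were not held, we would have $\sigma=1$ and $\omega\ge2$, contradicting (11).

*The clock.* By (i) and (8),

$$L^{-2}\,\partial_t\Psi=\varsigma(t-T)-\frac12+\sum_{I\text{ active, not held}}\Lambda_I'(t)+O(1/L).\tag{12}$$

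Suppose that some active key is not held, and let $\tau\le t$ be the least birth time of such a key. By (ii), $H_\tau<1$. Therefore $\tau\ge2$, and no active key born at or after $\tau$ is held. So the sum in (12) is the sum in (7).

If $t\le\tau+1$, the key $(1,\tau-1)$ is active, and it is held by the minimality of $\tau$. Since $\gamma_\tau=1$, this gives $H_\tau=1$, a contradiction. So $t>\tau+1$. Then (7) makes the right side of (12) at least $\frac12-O(1/L)$, which is again a contradiction.

Thus every active key is held. Now (12) forces $T<t<T+1$, so the key $(1,T)$ is active and held. ∎

A query *visits* a center $q$ if its $y$-component is within distance $2$ of $q$. Suppose that node 1 makes at most $Q$ queries to $F$, and that no other function in the network depends on the $u_I$.

**Lemma 4.** Except with probability $o(1)$, a run that outputs a point with $\|\nabla\Psi\|\le L^{-5}$ contains distinct queries of node 1 that visit the centers of all gates, in the order of their gate times.

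*Proof.* Let $F_k$ be obtained from $F$ by replacing $c_I$ and $B(\langle u_I,w_I\rangle)$ with $0$ for all keys born after $k$.

Consider an ideal run with a counter $k$, initially $1$. At each query, increase $k$ by one if $k+1$ is not a gate time or if the query visits $q_{k+1}$. Then answer using $F_k$. Call a query, or the output, *lucky* if $c_I>0$ for some present key born after the value that the counter had just before it.

In the ideal run, the vectors of those keys are independent of the past. The event $c_I>0$ requires $\langle u_I,\hat w\rangle>1/2$, which has probability at most $e^{-d_0/8}$. So a lucky point occurs with probability at most $6(L+1)(Q+1)e^{-d_0/8}=o(1)$.

Take a query that is not lucky, made with counter $k$. In a neighborhood of it, every key born after $k$ is absent or has $c_I<1$. Hence $s_{k'}=0$ there for $k'>k$, and $H_{k'}=0$ for $k'\ge k+2$. Also $H_{k+1}=0$ there unless the counter advances. So $F$ agrees near the query with the function used to answer it.

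Without lucky points, the real and ideal runs therefore coincide. By Lemma 3, a successful output that is not lucky requires the counter to have reached $T$. ∎

**Lemma 5.** Fix the $u_I$ and the shared random string. Suppose that the centers are assigned, in a fixed pattern, from $N$ independent random vectors. Suppose each of these vectors lies in any given ball of radius $2$ with probability at most $\upsilon$. Start node 1 in a fixed state and feed it a fixed string of bits. Then it visits all $N$ vectors within $Q$ queries with probability at most $(Q\upsilon)^N$.

*Proof.* Fix query numbers $\tau_1,\dots,\tau_N\le Q$. Modify the run so that, before query $\tau_i$, every gate function centered at the $i$-th vector is replaced by zero. If the $\tau_i$ are the times of first visit in the real run, the two runs coincide.

In the modified run, query $\tau_i$ depends only on the vectors $i'$ with $\tau_{i'}<\tau_i$. Reveal the vectors in order of their $\tau_i$. The probability that query $\tau_i$ visits vector $i$ for every $i$ is then at most $\upsilon^N$. Sum over the at most $Q^N$ choices of the $\tau_i$. ∎

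### B.3 Proof of Theorem 2

**The instance.** Write $x_t=\delta t$ and $x_z=\delta z$. We will choose a map $Y(x_t,x_z)$ and a scale $\varrho_0\le1$ such that:

- $\|Y\|<\varrho_0$, and $Y$ is $1$-Lipschitz;
- $W(x,y)=\chi(y/\varrho_0)\langle y,Y(x_t,x_z)\rangle$ has derivatives of orders $1,\dots,p+2$ bounded by $1/(2m)$.

Given these, define

$$\begin{aligned}f_1&=m\epsilon\delta L^5\,F(t,w,y/\delta),\\ f_2&=m\epsilon\delta L^5\sqrt{1+\|z-\pi(t)\|^2},\\ g_2&=\mu\|y\|^2-2m\mu\,W(x,y).\end{aligned}$$

All other $f_i$ are $0$, and all other $g_i$ are $\mu\|y\|^2$.

Each $g_i$ is $\mu$-strongly convex in $y$ and has the required derivative bounds. The gradient $\nabla_yg$ vanishes at $y=Y$, so $y^*=Y$. With $\bar Y(t,z)=Y(\delta t,\delta z)/\delta$, we get
$$\psi(x)=\epsilon\delta L^5\,\Psi(x/\delta).$$
By (8), the $f_i$ have gradients $O(\epsilon L^8)$ and Hessians $O(1/L)$. By (9), $\psi(0)-\inf\psi=O(\epsilon^2L^{18}T)=O(1/L)$. So Assumption 2 holds. A point is $\epsilon$-stationary exactly when $\|\nabla\Psi\|\le L^{-5}$.

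We give three random choices of $Y$ and $\pi$. Each satisfies (10), and meets the two requirements above with probability $1-o(1)$. On the exceptional instances, we stop node 1 after $Q$ queries. By Lemma 4, with probability at least $2/3-o(1)$ the instance is admissible and node 1 visits all gates in order. Throughout, $\zeta$ is a small constant.

**The tour.** Let $j$ attain the minimum in (4). Put $j'=\min\{j,p\}$ and $N=\binom n{j'}$. Put $\beta=S/(Nd_y)$ if $j\le p$, and $\beta=0$ otherwise.

By (5), $\epsilon2^{\beta_j}=\prod_{i<j}(d_x^ir_*)\le1$, so $\beta_j\le L$. Since $N\ge(1-O(1/L))\,d_x^{j'}/j'!$, it follows that $\beta\le\beta_j+O(1)$.

Let $r$ be the least positive multiple of $\delta$ with

$$\zeta\,n^{j(j-1)/2}r^j\ge2^{4+\beta}\delta,\tag{13}$$

and put $\varrho=7p\,n^{j'}r$. By (4) and (5), $r=O(L^{11}r_*)$ and $\varrho\le1$.

For each set $U=\{i_0<\dots<i_{j'-1}\}\subseteq[n]$, define
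$$z_U=\frac r\delta\sum_{l=0}^{j'-1}n^le_{i_l}.$$
A *tour* starts at $0$, passes through all $z_U$ in lexicographic order of $(i_{j'-1},\dots,i_0)$, and returns to $0$. It rests for one unit of time at each $z_U$, and the start of each rest is a gate time. A segment of length $s$ is traversed in time $\lceil s\rceil$ with profile $\varsigma$, so $\|\pi'\|,\|\pi''\|=O(1)$.

The index $i_l$ changes at most $n^{j'-l}$ times. A tour therefore takes time at most
$$\sum_{l<j'}2(n^{j'-l}+1)\,n^l\,\frac r\delta+2N+1\le\frac\varrho\delta.$$
Run the $i$-th tour from time $4i\varrho/\delta$, for $i=1,\dots,\mathcal T$, where $\mathcal T=\lfloor T\delta/(5\varrho)\rfloor$. Put $\pi=0$ at all other times. Since $T\delta=\Theta(\epsilon^{-1}L^{-8})$, the number of gates is

$$\mathcal TN=\Omega(T\delta/r)=\Omega\big(L^{-19}/(\epsilon r_*)\big).\tag{14}$$

Finally, let $M(x_z)=\sum_UE_U\prod_{i\in U}(x_z)_i$, with the $E_U$ independent and uniform in the unit ball of $\mathbb R^{d_y}$. Proposition 2 gives $\|D^{j'}M\|=O(1)$ except with probability $e^{-d_y}$. Only one monomial is nonzero at $z_U$, so
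$$M(\delta z_U)=n^{j'(j'-1)/2}r^{j'}E_U.$$

**Case $j\le p$.** Take $Y=\zeta\chi(x_z)M(x_z)$ and $\varrho_0=1$. The requirements hold for small $\zeta$.

Every tour has the same $N$ centers $\zeta M(\delta z_U)/\delta$. By (13), they are independent and uniform in a ball of radius at least $2^{4+\beta}$. Lemma 5 therefore applies with $\upsilon=2^{-(3+\beta)d_y}$.

Take a union bound over all $2^S$ states and all strings of $Nd_y$ bits. Since $Q\le2^{d_y}$ and $S=\beta Nd_y$, the probability that some state and string lead node 1 to visit every center is at most
$$2^{S+Nd_y}\big(Q\,2^{-(3+\beta)d_y}\big)^N\le2^{-Nd_y}.$$

Outside this event, node 1 reads more than $Nd_y$ bits in every part of the run during which it visits all $N$ centers, whatever its state at the start of that part. Lemma 4 provides $\mathcal T$ disjoint such parts. By (14), node 1 reads $\tilde\Omega(d_y/(\epsilon r_*))$ bits.

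**Case $j=p+1$.** Let $M_1,\dots,M_{\mathcal T}$ be independent copies of $M$. Take $\varrho_0=\varrho$ and
$$Y=\zeta\varrho\sum_{i=1}^{\mathcal T}\chi(x_t/\varrho-4i)\,\chi(x_z/\varrho)\,M_i(x_z).$$
With probability $1-o(1)$, all copies satisfy the bound of Proposition 2. Each $M_i$ is homogeneous of degree $p$, so
$$W(x,y)=\zeta\varrho^{p+2}W_0(x/\varrho,y/\varrho),$$
where $W_0$ has $O(1)$ derivatives up to order $p+2$. Likewise $\|Y\|=O(\zeta\varrho^{p+1})$ and $\|DY\|=O(\zeta\varrho^p)$. The requirements hold for small $\zeta$.

During the $i$-th tour, $Y=\zeta\varrho M_i$ at the resting points. By (13), all $\mathcal TN$ centers are independent and uniform in a ball of radius at least $16$. Apply Lemma 5 to the initial state, with $\upsilon=8^{-d_y}$, and take a union bound over strings of $\mathcal TNd_y$ bits. The probability that node 1 visits every center while reading at most that many bits is at most $2^{-\mathcal TNd_y}$. By (14), it again reads $\tilde\Omega(d_y/(\epsilon r_*))$ bits.

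**The term $d_x/\epsilon^2$.** Take $Y=\zeta\chi(x_z)(x_z,0)\in\mathbb R^{d_y}$ and $\varrho_0=1$. The gate times are now the even integers $k\in[2,T]$. On each $[k,k+1]$, the path $\pi$ rests at an independent uniform point of the ball of radius $16/\zeta$ in $\mathbb R^n$. It moves between rests with profile $\varsigma$.

The function $f_1$ depends on this path only through the centers, which are independent and uniform in an $n$-dimensional ball of radius $16$. Apply Lemma 5 to the initial state, with $\upsilon=8^{-n}$ and $Q\le2^n$. The same union bound shows that node 1 reads more than $n\lfloor T/2\rfloor=\tilde\Omega(d_x/\epsilon^2)$ bits.

The worst case is at least the larger of the two bounds, and hence at least half their sum. This proves Theorem 2. ∎
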